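# On the dimension-free complexity of the ε-enlargement termination criterion: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Svaiter proposed stopping a method for the monotone inclusion $0\in T(x)$ once it finds $x$ and $v\in T^\varepsilon(x)$ with $\|v\|\le\rho$, and they bounded the cost of this test for Lipschitz maps. We determine its cost for variational inequalities whose monotone map may be discontinuous and has values in a set of diameter $M$. Let $d_0$ be the initial distance to the solution set. If $\rho/M$ is below a universal constant and $\varepsilon\le\rho d_0$, the dimension-free worst-case number of evaluations is $\Theta\big((M/\rho)^2\log^2(2+\rho d_0/\varepsilon)\big)$. The upper bound is attained by a deterministic method which computes $v$ and does not need $d_0$. The lower bound holds for randomized methods in sufficiently high dimension, already for gradients of convex functions. It comes from a hard function defined by a shortest path problem. The same function settles the cost of noise for $L$-Lipschitz monotone maps, and for gradients of smooth convex functions, given unbiased estimates of variance $\sigma^2$ and a bound $D\ge d_0$. When $\sigma/\rho$ and $LD/\rho$ exceed a universal constant, the noise term in the dimension-free complexity of reaching residual $\rho$ has exact order $(\sigma/\rho)^2\log^2(LD/\rho)$. Finally, for monotone maps that are $\nu$-Hölder with constant $H$, and for $\rho\le HD^\nu$, we compute strong solutions in $\mathcal O\big(\nu^{-2}(HD^\nu/\rho)^{2/(1+\nu)}\big)$ evaluations.

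**Key words.** maximal monotone operator, ε-enlargement, variational inequality, proximal point method, lower complexity bounds, stochastic oracle

**AMS subject classifications.** 90C60, 90C33, 90C25, 90C15, 47H05, 65K10

## 1. Introduction

Convex programs, saddle point problems and monotone variational inequalities can all be written as $0\in T(x)$ with $T$ maximal monotone. The operator is typically built from a monotone map $F$ and the normal cone of a convex set $X$. When $X$ is unbounded, the usual gap functions may be infinite and cannot serve as stopping tests. Monteiro and Svaiter [18] proposed instead the test

$$v\in T^\varepsilon(x),\qquad \|v\|\le\rho, \tag{1}$$

where $T^\varepsilon$ is the enlargement introduced in [4]. For $L$-Lipschitz $F$, they proved that the ergodic mean of the extragradient method passes (1) after $\mathcal O(\max\{Ld_0^2/\varepsilon,\ Ld_0/\rho\})$ iterations. Here $d_0$ is the distance from the initial point to the solution set.

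The enlargement matters most when $F$ is discontinuous, since a point with a small exact residual may then be impossible to compute [15]. If $F(X)$ has diameter at most $M$, an ergodic mean passes (1) after $\mathcal O(1+M^2/\rho^2+M^2d_0^2/\varepsilon^2)$ evaluations (see Lemma 4.1). We show that the true dimension-free cost is

$$\Theta\left(\frac{M^2}{\rho^2}\,\log^2\Big(2+\frac{\rho d_0}{\varepsilon}\Big)\right) \tag{2}$$

whenever $\rho/M$ is below a universal constant and $\varepsilon\le\rho d_0$. Thus $\varepsilon$ and $d_0$ enter only through a logarithm, and the power of that logarithm is exactly two.

The upper bound comes from a proximal point method that passes through $J\approx\log(\rho d_0/\varepsilon)$ length scales. The perturbations of the residual made at different scales add in squares, so each scale receives $JM^2/\rho^2$ evaluations. The main contribution of the paper is the lower bound. It shows that no randomized method can do better in high dimension, even when $F$ is the gradient of a convex function whose values are also available.

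The same lower bound determines the cost of noise. Suppose that $F$ is $L$-Lipschitz, that a bound $D\ge d_0$ with $LD\ge2\rho$ is known, and that only unbiased estimates of $F$ with variance $\sigma^2$ are available. We reach residual $\rho$ in mean square with

$$\mathcal O\left(\frac{LD}{\rho}+\frac{\sigma^2}{\rho^2}\log^2\frac{LD}{\rho}\right) \tag{3}$$

estimates. For unconstrained convex minimization the first term becomes $\sqrt{LD/\rho}$. We prove that in high dimension the second term cannot be improved in either case, provided that $\sigma/\rho$ and $LD/\rho$ exceed a universal constant.

We also treat $\nu$-Hölder monotone maps. Given $D$, we compute strong solutions in a number of evaluations proportional to $\rho^{-2/(1+\nu)}$. This is the exponent obtained for weak solutions in [19], whereas the bound for strong solutions in [7] has exponent $2/\nu$.

Earlier work on small residuals is as follows. Allen-Zhu [1] introduced recursive regularization to make gradients small with $\tilde{\mathcal O}(\rho^{-2})$ stochastic estimates, and Davis and Drusvyatskiy [8] applied it to nonsmooth convex functions. Foster et al. [10] proved that the noise term for smooth convex functions lies between $(\sigma/\rho)^2\log(LD/\rho)$ and $(\sigma/\rho)^2\log^3(LD/\rho)$. Our results close this gap for the oracle that returns unbiased gradient estimates. Chen and Luo [6] obtained the cubic logarithm for saddle point problems. Further nearly optimal methods for stochastic monotone problems appear in [13, 16, 22]. In particular, [22] lowers the power of the logarithm under assumptions on the individual samples, and [16] adapts the noisy binary search lower bound of [10]. All earlier lower bounds known to us contain at most one logarithm. For nonsmooth convex functions, bundle methods are analyzed under a test of type (1) in [17], and Goldstein stationarity is studied in [15].

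Our upper bounds refine the multiscale idea of [1]. The lower bounds use several standard devices: chains that reveal one coordinate per query [20], local smoothing [12], random rotations [9, 21], and an oracle that answers with small probability [2]. The new ingredient is the function of section 5.

Section 2 states the assumptions and some basic facts. Section 3 describes the method, and section 4 derives the upper bounds. Section 5 constructs the hard function, and section 6 derives the lower bounds. Section 7 contains concluding remarks.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The projection onto $X$ is $P_X$, and its normal cone operator is $N_X$. Constants hidden in $\mathcal O(\cdot)$ are universal.

## 2. Approximate solutions and the oracle

The upper bounds are proved under the following assumptions.

- **(A.1)** $X\subset\mathbb R^n$ is nonempty, closed and convex, and $F:X\to\mathbb R^n$ is monotone.
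- **(A.2)** $T$ is a maximal monotone operator whose graph contains that of $F+N_X$, and $T^{-1}(0)\ne\emptyset$. The initial point $x_0\in X$ is at distance $d_0$ from $T^{-1}(0)$.
- **(A.3)** $\|F(x)-F(x')\|\le L\|x-x'\|+M$ for all $x,x'\in X$.
- **(A.4)** An oracle call at $x\in X$ returns $F(x)+\zeta$. Conditionally on the past, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\sigma^2$.

If $F$ is continuous, then $T=F+N_X$. Another example is $X=\mathbb R^n$ and $T=\partial f$, with $F$ any selection of subgradients. The oracle is called *exact* if $\sigma=0$.

The ε-enlargement of $T$ is

$$T^\varepsilon(x)=\{v:\ \langle v-v',x-x'\rangle\ge-\varepsilon\ \text{ for all } x' \text{ and all } v'\in T(x')\}.$$

**Definition 1.** A point $x\in X$ is a *$(\rho,\varepsilon)$-weak solution* if (1) holds for some $v$. It is a *$\rho$-strong solution* if $F(x)+N_X(x)$ contains a vector of norm at most $\rho$.

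For continuous $F$, these are the $(\rho,\varepsilon)$-weak and $(\rho,0)$-strong solutions of [18]. The facts in the next lemma are standard; see [5] for (b) and [19] for (c).

**Lemma 2.1.** *The following statements hold.*

(a) *The domain of $T$ is $X$.*

(b) *If (1) holds with $\rho,\varepsilon>0$, then there are $z$ and $v'\in T(z)$ with $\|z-x\|\le\varepsilon/\rho$ and $\|v'\|\le2\rho$.*

(c) *If $\gamma>0$, $y=P_X(z-\gamma g)$ and $z^+=P_X(z-\gamma g')$, then for every $x\in X$,*

$$2\gamma\langle g',y-x\rangle\le\|z-x\|^2-\|z^+-x\|^2-\|y-z\|^2+\gamma^2\|g'-g\|^2. \tag{4}$$

*Proof.* (a) Let $v\in T(x)$ and $y=P_X(x)$. For all $t\ge0$, monotonicity gives $\langle F(y)+t(x-y)-v,\,y-x\rangle\ge0$. Hence $x=y$.

(b) Let $\lambda=\varepsilon/\rho^2$, $z=(I+\lambda T)^{-1}(x+\lambda v)$ and $v'=v+(x-z)/\lambda\in T(z)$. The definition of $T^\varepsilon$ gives $\|x-z\|^2\le\lambda\varepsilon$, and both bounds follow.

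(c) The two projections satisfy

$$2\gamma\langle g',z^+-x\rangle\le\|z-x\|^2-\|z^+-x\|^2-\|z^+-z\|^2,$$

$$2\gamma\langle g,y-z^+\rangle\le\|z-z^+\|^2-\|y-z^+\|^2-\|y-z\|^2.$$

Add these to $2\gamma\langle g'-g,y-z^+\rangle\le\gamma^2\|g'-g\|^2+\|y-z^+\|^2$. ∎

An *extragradient step* for a map $G$, with stepsize $\gamma$, is the passage from $z$ to $z^+$ in (c), where $g$ and $g'$ are the oracle's estimates of $G(z)$ and $G(y)$. It uses two oracle calls and two projections.

## 3. A proximal point method with decreasing stepsizes

We first state the method.

**Multiscale proximal (MP) method:**

0) Let $x_0\in X$, $D,\rho>0$, and positive weights $\alpha_1,\dots,\alpha_J$ with sum at most one be given. Set $j=1$.

1) Set $r_j=2^{-j}D$ and
$$\lambda_j=\frac{2r_j}{\rho\sqrt{\alpha_j}},\qquad \kappa_j=6(1+\lambda_jL),\qquad k_j=\left\lceil\max\Big\{\frac{3\kappa_j}{\sqrt{\alpha_j}},\ \frac{192(M^2+\sigma^2)}{\alpha_j\rho^2}\Big\}\right\rceil .$$

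2) Starting from $x_{j-1}$, perform $k_j$ extragradient steps for $F+(\cdot-x_{j-1})/\lambda_j$, with stepsize $2\lambda_j/(i+\kappa_j)$ at the $i$th step. Call the result $x_j$.

3) If $j=J$, stop. Otherwise set $j\leftarrow j+1$ and go to step 1.

**end**

We make two remarks. First, the method does not try to approach $T^{-1}(0)$. It locates, more and more precisely, some point at which $T$ has a small value. Second, each iteration may use a different pair $(L,M)$ for which (A.3) holds.

Exact proximal steps do not increase the residual [3]. The next lemma shows that an error in the center increases its square only by a second-order term.

**Lemma 3.1.** *Let $w\in T(p)$, $c\in\mathbb R^n$, $\lambda>0$, $p^+=(I+\lambda T)^{-1}(c)$ and $w^+=(c-p^+)/\lambda$. Then*

$$\|w^+\|^2\le\|w\|^2+\|c-p\|^2/\lambda^2 .$$

*Proof.* We have $w^+\in T(p^+)$ and $p^+-p=c-p-\lambda w^+$. Monotonicity gives

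$$2\langle w^+-w,w^+\rangle\le2\langle w^+-w,c-p\rangle/\lambda\le\|w^+-w\|^2+\|c-p\|^2/\lambda^2 .$$

The left side equals $\|w^+\|^2-\|w\|^2+\|w^+-w\|^2$. ∎

The inner iterations are estimated by a standard argument (cf. [14]).

**Lemma 3.2.** *Let $c\in X$, $\lambda>0$, $p=(I+\lambda T)^{-1}(c)$ and $\kappa=6(1+\lambda L)$. Starting from $z_0=c$, let $z_i$ be generated by extragradient steps for $G=F+(\cdot-c)/\lambda$ with stepsizes $\gamma_i=2\lambda/(i+\kappa)$. Then*

$$\mathbb E\|z_k-p\|^2\le\frac{\kappa^2\|c-p\|^2}{k^2}+\frac{24\lambda^2(M^2+\sigma^2)}{k}. \tag{5}$$

*Proof.* Let $y_i$ be the intermediate point of the $i$th step, and put $e_i=\mathbb E\|z_i-p\|^2$ and $S^2=M^2+\sigma^2$. Since $(c-p)/\lambda\in T(p)$, we have $\langle G(y_i),y_i-p\rangle\ge\|y_i-p\|^2/\lambda$. By (A.3) and (A.4),

$$\mathbb E\|g'-g\|^2\le3(L+1/\lambda)^2\,\mathbb E\|y_i-z_{i-1}\|^2+6S^2 .$$

Since $\gamma_i(L+1/\lambda)\le1/3$, inequality (4) with $x=p$ yields

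$$e_i\le e_{i-1}-\frac{2\gamma_i}{\lambda}\mathbb E\|y_i-p\|^2-\frac23\mathbb E\|y_i-z_{i-1}\|^2+6\gamma_i^2S^2\le\Big(1-\frac{\gamma_i}{\lambda}\Big)e_{i-1}+6\gamma_i^2S^2 .$$

Multiplying by $(i+\kappa)(i+\kappa-1)$ gives

$$(i+\kappa)(i+\kappa-1)e_i\le(i+\kappa-1)(i+\kappa-2)e_{i-1}+24\lambda^2S^2 .$$

Summation over $i$ proves (5). ∎

**Proposition 3.3.** *Suppose that $D\ge d_0$. The MP method produces $x_J\in X$ for which there are $p$ and $w\in T(p)$ with*

$$\mathbb E\|x_J-p\|^2\le r_J^2,\qquad \mathbb E\|w\|^2\le\rho^2 .$$

*For any $D>0$, the number of oracle calls at iteration $j$ is*

$$\mathcal O\left(\frac1{\alpha_j}\Big[1+\frac{Lr_j}{\rho}+\frac{M^2+\sigma^2}{\rho^2}\Big]\right). \tag{6}$$

*Proof.* Let $p_0$ be the zero of $T$ nearest to $x_0$, and put $w_0=0$ and $r_0=D$. For $j\ge1$, let $p_j=(I+\lambda_jT)^{-1}(x_{j-1})$ and $w_j=(x_{j-1}-p_j)/\lambda_j$. We show by induction that

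$$\mathbb E\|w_j\|^2\le\rho^2\sum_{i\le j}\alpha_i,\qquad \mathbb E\|x_j-p_j\|^2\le r_j^2 .$$

Both bounds hold for $j=0$. The first passes from $j-1$ to $j$ by Lemma 3.1, because $r_{j-1}^2/\lambda_j^2=\alpha_j\rho^2$. It implies $\mathbb E\|x_{j-1}-p_j\|^2\le\lambda_j^2\rho^2$.

By the choice of $k_j$, each term on the right of (5) then has expectation at most $\lambda_j^2\alpha_j\rho^2/8=r_j^2/2$. This proves the second bound. Estimate (6) follows from step 1 and $\alpha_j\le1$. ∎

## 4. Upper bounds

### 4.1. Weak solutions for maps with bounded range

In this subsection $L=0$ and the oracle is exact. We turn the output of the MP method into a certificate for (1) by taking an ergodic mean, as in [18].

**Lemma 4.1.** *Let $z_0\in X$, $\delta,\rho>0$, $k=\lceil1+M^2/\rho^2\rceil$ and $\gamma=\delta/(k\rho)$. Let $(y_i,z_i)$, $1\le i\le k$, be generated by extragradient steps for $F$ with stepsize $\gamma$, and define*

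$$\bar y=\frac1k\sum_{i=1}^ky_i,\qquad \bar v=\frac{z_0-z_k}{k\gamma},\qquad \bar\varepsilon=\Big\langle\bar v,\frac{z_0+z_k}2-\bar y\Big\rangle+\frac{\gamma M^2}2 .$$

*Then the following statements hold.*

(a) *$\bar v\in T^{\bar\varepsilon}(\bar y)$.*

(b) *If there are $p$ and $w\in T(p)$ with $\|z_0-p\|\le\delta$ and $\|w\|\le\rho$, then $\|\bar v\|\le4\rho$ and $\bar\varepsilon\le37\rho\delta$.*

*Proof.* (a) Let $v\in T(x)$. Then $\langle v,y_i-x\rangle\le\langle F(y_i),y_i-x\rangle$. Summing (4) and dividing by $2k\gamma$, we get $\langle v,\bar y-x\rangle\le\langle\bar v,\bar y-x\rangle+\bar\varepsilon$.

(b) Put $\Delta_i=\|z_i-p\|$ and $\ell_i=\|y_i-z_{i-1}\|$. Monotonicity gives $\langle F(y_i),y_i-p\rangle\ge-\rho(\ell_i+\Delta_{i-1})$. Hence (4) implies

$$\Delta_i^2+(\ell_i-\gamma\rho)^2\le(\Delta_{i-1}+\gamma\rho)^2+\gamma^2M^2 .$$

By induction, the right side is at most $(\delta+i\gamma\rho+\gamma M\sqrt i)^2\le9\delta^2$. Therefore $\Delta_i\le3\delta$, $\ell_i\le4\delta$ and $\|\bar y-p\|\le7\delta$. It follows that $\|\bar v\|\le4\rho$ and $\bar\varepsilon\le4\rho\cdot9\delta+\rho\delta/2$. ∎

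**Theorem 4.2.** *Assume (A.1)–(A.4) with $L=\sigma=0$, and let $\rho,\varepsilon>0$. There is a deterministic method, which uses $M$ but not $d_0$, that computes $x\in X$ and $v$ satisfying (1) with*

$$\mathcal O\left(\Big(1+\frac{M^2}{\rho^2}\Big)\log^2\Big(2+\frac{\rho d_0}{\varepsilon}\Big)\right)$$

*evaluations of $F$ and projections onto $X$.*

*Proof.* Let $\delta=\varepsilon/(10\rho)$. For $J=1,2,4,8,\dots$, run the MP method with $D=2^J\delta$, tolerance $\rho/4$ and $\alpha_j=1/J$. Then apply Lemma 4.1 with $z_0=x_J$, radius $\delta$ and tolerance $\rho/4$. Stop if $\|\bar v\|\le\rho$ and $\bar\varepsilon\le\varepsilon$.

By Lemma 4.1(a), the output satisfies (1). By Proposition 3.3 and Lemma 4.1(b), the test succeeds as soon as $2^J\delta\ge d_0$. Each trial costs $\mathcal O(J^2(1+M^2/\rho^2))$ by (6), and these bounds grow geometrically. ∎

### 4.2. Strong solutions

For continuous maps, the MP method is followed by one projected step.

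**Lemma 4.3.** *Assume (A.3) with $L>0$. Let $x\in X$, $w\in T(p)$, $\zeta\in\mathbb R^n$ and $\gamma=1/(2L)$. Define*

$$y=P_X\big(x-\gamma(F(x)+\zeta)\big),\qquad v=\frac{x-y}\gamma+F(y)-F(x)-\zeta .$$

*Then $v\in F(y)+N_X(y)$ and $\|v\|\le12L\|x-p\|+4M+4\|\zeta\|+3\|w\|$.*

*Proof.* The inclusion is the optimality condition for the projection. Put $b=F(y)-F(x)-\zeta$, so that $\|b\|\le L\|x-y\|+M+\|\zeta\|$. From $\langle v-w,y-p\rangle\ge0$ we get $\|y-p\|\le\|x-p\|+\gamma\|b-w\|$. Hence

$$\|x-y\|\le4\|x-p\|+2\gamma(M+\|\zeta\|+\|w\|).$$

Substitute this into $\|v\|\le3L\|x-y\|+M+\|\zeta\|$. ∎

**Theorem 4.4 (noisy Lipschitz maps).** *Assume (A.1)–(A.4) with $M=0$. Let $D\ge d_0$ be given, and suppose that $LD\ge2\rho$. Then one can compute $y\in X$ with*

$$\mathbb E\,\mathrm{dist}\big(0,F(y)+N_X(y)\big)^2\le\rho^2$$

*using the number of oracle calls in (3). If $X=\mathbb R^n$ and $F$ is the gradient of a convex function, the term $LD/\rho$ in (3) can be replaced by $\sqrt{LD/\rho}$.*

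*Proof.* Take

$$J=\lceil\log_2(LD/\rho)\rceil,\qquad \alpha_j=\frac1{2J}+\frac1{2j(j+1)} .$$

By (6), the MP method costs $\mathcal O(J^2+LD/\rho+J^2\sigma^2/\rho^2)$, and $J^2=\mathcal O(\sqrt{LD/\rho})$. Apply Lemma 4.3 at $x_J$, with $F(x_J)+\zeta$ the average of $\lceil1+\sigma^2/\rho^2\rceil$ oracle answers. Since $Lr_J\le\rho$, we obtain $(\mathbb E\|v\|^2)^{1/2}\le19\rho$.In the convex case, use the AC-SA method of Ghadimi and Lan [11, Proposition 9] in step 2. Let $\phi$ be $\mu$-strongly convex with $L'$-Lipschitz gradient and minimizer $p$. After $k$ calls, and with parameters that depend only on $L'$ and $\mu$, that method satisfies

$$\mathbb E[\phi(z_k)-\phi(p)]=\mathcal O\big(L'\|z_0-p\|^2/k^2+\sigma^2/(\mu k)\big).$$

With $\mu=1/\lambda$ and $L'=L+1/\lambda$, this gives (5) up to a universal factor, with $\sqrt{1+\lambda L}$ in place of $\kappa$. Choosing $k_j$ accordingly replaces $Lr_j/\rho$ by $\sqrt{Lr_j/\rho}$ in (6), and the sum over $j$ is estimated as before.

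In both cases, finish by replacing $\rho$ with $\rho/19$. ∎

**Theorem 4.5 (Hölder maps).** *Assume (A.1), (A.2) and an exact oracle. Suppose that $\|F(x)-F(x')\|\le H\|x-x'\|^\nu$ on $X$ for some $\nu\in(0,1]$. Let $D\ge d_0$ be given, with $HD^\nu\ge\rho$. Then a $\rho$-strong solution can be computed with*

$$\mathcal O\left(\nu^{-2}\Big(\frac{HD^\nu}{\rho}\Big)^{2/(1+\nu)}\right)$$

*evaluations of $F$ and projections onto $X$.*

*Proof.* For every $\ell>0$, assumption (A.3) holds with $L=H\ell^{\nu-1}$ and $M=H\ell^\nu$. At iteration $j$, choose $\ell=(r_j\rho/H)^{1/(1+\nu)}$. Then

$$\frac{Lr_j}\rho=\frac{M^2}{\rho^2}=a_j,\qquad\text{where } a_j=\Big(\frac{Hr_j^\nu}\rho\Big)^{2/(1+\nu)} .$$

Let $J$ be the least positive integer with $Hr_J^\nu\le\rho$. Then $a_j\ge1/4$ for $j\le J$. Take $\alpha_j=\sqrt{a_j}/\sum_{i=1}^J\sqrt{a_i}$. By (6), the total cost is $\mathcal O\big((\sum_j\sqrt{a_j})^2\big)$. Since $\sqrt{a_j}\le2^{-j\nu/2}\sqrt{a_0}$, this is $\mathcal O(a_0/\nu^2)$.

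Finally, apply Lemma 4.3 with $\zeta=0$ and $\ell=(\rho/H)^{1/\nu}\ge r_J$. Here $M=\rho$ and $Lr_J\le\rho$, so $\|v\|\le19\rho$. Replace $\rho$ by $\rho/19$. ∎

## 5. A convex function defined by shortest paths

In this section we construct a convex function of $Q=mK^2$ variables with two properties. Its variables are revealed one at a time. Its subgradients have norm at least a constant times $m^{-1/2}$ until every variable has moved by $e^{-6K}$.

Fix positive integers $m$ and $K$ with $Q:=mK^2\ge2$, and put

$$N=mK,\qquad \theta=e^{-6K},\qquad \xi=\theta/Q,\qquad \beta=\theta/Q^2,\qquad \omega(\tau)=1-\tfrac12e^{-\tau/N}.$$

For $\tau\ge0$, the function $\omega$ is strictly increasing with values in $[1/2,1)$. Note that $Q/N=K$.

A *path* is a sequence of integers $\pi=(s_0,\dots,s_k)$ with $k\ge0$ and $0=s_0<\dots<s_k\le Q$. We call its elements *nodes*, its consecutive pairs *hops*, and $s_k$ its *end*. Given $y\in\mathbb R^Q$, we set $y_0=1$ and define the cost

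$$c_y(\pi)=\sum_{i=0}^{k-1}\omega(s_{i+1}-s_i)\,y_{s_i}\;+\;y_{s_k}\;+\;\xi s_k . \tag{7}$$

One may read $y_t$ as the price of node $t$. Ending at a node costs its full price. Leaving it costs a fraction of the price, and the fraction grows with the length of the hop.

Let $a(\pi)\in\mathbb R^Q_+$ be the vector of coefficients of $y_1,\dots,y_Q$ in the sum in (7). Let $b(\pi)$ be the corresponding vector for the term $y_{s_k}$. A probability distribution $\mu$ on paths is *admissible* if $\|\mathbb E_\mu a\|\le1$. Define

$$f(x)=\max\{-\mathbb E_\mu\,c_{-x}(\pi):\ \mu\text{ admissible}\},\qquad x\in\mathbb R^Q. \tag{8}$$

For $1\le s\le Q$, define $f_s$ in the same way, using only paths that end at or before $s$. Then $f_s\le f$, and $f_s$ depends only on $x_1,\dots,x_s$.

**Lemma 5.1.** *The functions $f$ and $f_s$ are convex and $2$-Lipschitz. Moreover, $f(0)\le0$, $\min f=f(-\mathbf 1)=-1$, and*

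$$\partial f(x)=\{\mathbb E_\mu(a+b):\ \mu\text{ attains the maximum in (8)}\}.$$

*Proof.* The admissible distributions form a compact convex set, and the objective in (8) is affine in each of $x$ and $\mu$. Its gradient in $x$ is $\mathbb E_\mu(a+b)$, which has norm at most $2$. This gives convexity, the Lipschitz bound and the formula for $\partial f$.

All costs are nonnegative when $y=0$, and at least $1$ when $y=\mathbf 1$. The path $(0)$ has cost $1$ and $a=0$. ∎

The next result is the chain property.

**Lemma 5.2.** *If $x_s\ge-\beta$ and $x_t\le\beta$ for all $t>s$, then $f(x)=f_s(x)$.*

*Proof.* Let $y=-x$, and let $\pi$ end after $s$. Delete its nodes after $s$, and proceed as follows.

- If $\pi$ visits $s$, let it end there.
- If $\pi$ skips $s$ and its last node $u<s$ has $y_u\ge0$, let it hop from $u$ to $s$ and end there.
- If $\pi$ skips $s$ and $y_u<0$, let it end at $u$.

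Removing the terms of the nodes after $s$ raises the cost by at most $(Q-s)\beta$. The term of $s$ rises by at most $\beta$, and in the last two cases the term of $u$ does not rise. The last term of (7) drops by at least $\xi=Q\beta$. Thus the cost does not increase.

No coordinate of $a(\pi)$ increases either. Applying this operation to the paths of an optimal $\mu$ therefore gives an admissible optimal distribution on paths that end at or before $s$. ∎

We now prove the main estimate. If some node is almost free, then the cost remaining along a shortest path must fall from about $1$ to about $e^{-5K}$. We show that the path can achieve this only by visiting many nodes, or by visiting nodes at which the remaining cost falls steeply. Since there are few nodes of the second kind, no mixture of shortest paths has a small gradient.

**Proposition 5.3.** *If $x_t\ge-\theta$ for some $t\in\{1,\dots,Q\}$, then every $g\in\partial f(x)$ satisfies*

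$$\|g\|\ge\frac1{56\sqrt m}.$$

*Proof.* Let $y=-x$ and $g=\mathbb E_\mu(a+b)$ with $\mu$ optimal. We may assume that $\|g\|\le1/4$.

Since $a$ and $b$ are nonnegative, $\|\mathbb E_\mu a\|<1$. The constraint in (8) is therefore inactive, and $\mu$ is carried by *shortest paths*, that is, by minimizers of $c_y$ over all paths. Let $V$ be their cost. Since $\omega\ge1/2$,

$$g_t\ge\tfrac12\,\mu\{\pi\text{ visits }t\},\qquad 1\le t\le Q. \tag{9}$$

*Step 1: nonpositive prices.* Let $t_0$ be the first node with $y_{t_0}\le0$, or $Q+1$ if there is none. Suppose that a path has a hop $(u,v)$ with $u<t_0<v$. Inserting $t_0$ changes its cost by

$$\big[\omega(t_0-u)-\omega(v-u)\big]y_u+\omega(v-t_0)\,y_{t_0}<0 .$$

So every shortest path either visits $t_0$ or ends before $t_0$. Call it *regular* in the second case. By (9), the regular paths have $\mu$-measure at least $1/2$. In particular they exist, and it follows that $1/2\le V\le1$.

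*Step 2: the remaining cost.* For $0\le t<t_0$, let $A(t)$ be the least value of the sum in (7) over paths that end at $t$. Put $G(t)=V-A(t)$, so that $G(0)=V$.

The function $A$ is nondecreasing. Indeed, a path ending at $t+1$ can be made to end at $t$ by deleting or shortening its last hop, and all prices before $t_0$ are positive. Comparing $V$ with the best path that ends at $t$ gives

$$G(t)\le y_t+\theta. \tag{10}$$

Every initial segment of a regular path attains $A$ at its last node. Hence each hop $(u,v)$ of a regular path satisfies

$$A(v)=A(u)+\omega(v-u)\,y_u, \tag{11}$$

and $G$ is positive at the end of the path.

We claim that the end $u$ of a regular path satisfies

$$G(u)\le\Theta:=5e^{-5K}. \tag{12}$$

Let $s$ be the first node with $y_s\le\theta$, which exists by hypothesis. If $u\ge s$, then $G(u)\le G(s)\le2\theta$ by (10). If $u<s$, appending $s$ to the path changes its cost by

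$$-\tfrac12e^{-(s-u)/N}y_u+y_s+\xi(s-u).$$

This change is nonnegative, so $y_u\le4e^K\theta$. Now (10) gives (12).

*Step 3: a weight that every regular path collects.* Let $t_1$ be the largest node visited by a regular path. For $0\le t\le t_1$, put $h(t)=G(t)+\Theta$. Then $h$ is nonincreasing, $\Theta\le h\le2$ and $h(0)\ge1/2$. For $1\le t\le t_1$, define

$$p_t=\frac{h(t-1)-h(t)}{h(t)}\ge0,\qquad z_t=\log(1+8Np_t).$$

Set $z_t=0$ for $t>t_1$.

Consider a hop $(u,v)$ of a regular path with $G(u)>\Theta$, and let $\tau=v-u$. If $\tau\ge2$, then $A(v-1)\le A(u)+\omega(\tau-1)y_u$. Together with (11), this gives

$$h(v-1)-h(v)\ge\big[\omega(\tau)-\omega(\tau-1)\big]y_u\ge\frac{e^{-\tau/N}}{2N}\,y_u .$$

If $\tau=1$, the same final bound follows directly from (11). By (10) and $G(u)>\Theta\ge2\theta$, we have $y_u\ge G(u)/2\ge h(u)/4$. Therefore

$$\log\frac{h(u)}{h(v)}\le z_v+\frac{\tau}{N}.$$

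Sum this inequality along the path, from node $0$ to the first node at which $G\le\Theta$. Such a node exists by (12), and there $h\le2\Theta$. The hop lengths add up to at most $Q=KN$. Thus every regular path satisfies

$$\sum_{t\in\pi,\ t\ge1}z_t\ \ge\ \log\frac1{4\Theta}-K\ =\ 4K-\log20\ \ge\ K .$$

By (9) and Step 1,

$$\langle g,z\rangle\ge K/4. \tag{13}$$

*Step 4: the norm of the weight.* By telescoping,

$$\sum_{t=1}^{t_1}\log(1+p_t)=\log\frac{h(0)}{h(t_1)}\le\log\frac2\Theta\le5K. \tag{14}$$

We use the inequality $\log(1+r)\le\sqrt r$ for $r\ge0$. If $p_t\le1$, it gives

$$z_t^2\le8Np_t\le12N\log(1+p_t).$$

If $p_t>1$, then $z_t\le\log(8N)+\log(1+p_t)$. By (14) and $K\le N$,

$$z_t^2\le16N+10K\log(1+p_t)\le34N\log(1+p_t).$$

Summing and using (14) again, we obtain $\|z\|^2\le170NK$, so $\|z\|\le14K\sqrt m$. The result follows from (13) and the Cauchy–Schwarz inequality. ∎

## 6. Lower bounds

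In this section $X=\mathbb R^n$, $x_0=0$, and $F$ is the gradient of a differentiable convex function. A *method* may choose its queries and its output as arbitrary measurable functions of the previous answers and of a random seed. It may depend on $n$ and on all the parameters of the problem class.

We first rotate and smooth the function of section 5. Put $c_1=1/450$.

**Proposition 6.1.** *Let $m,K,Q,\theta,\beta$ be as in section 5, and let $n\ge Q+1440Q^3/\beta^2$. There is a random differentiable convex function $\psi$ on $\mathbb R^n$ with the following properties.*

(a) *$\|\nabla\psi\|\le4$, the gradient is $8Q^2e^{6K}$-Lipschitz, and $\psi$ has a minimizer of norm $\sqrt Q$.*

(b) *Let $\hat x$ be the output of any method that evaluates $(\psi,\nabla\psi)$ at most $Q/2$ times. With probability at least $9/10$,*

$$\|\nabla\psi(z)\|\ge\frac{c_1}{\sqrt m}\qquad\text{whenever }\ \|z-\hat x\|\le\tfrac14e^{-6K}\sqrt Q. \tag{15}$$

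*Proof.* Let $U=[u_1,\dots,u_Q]$ be a uniformly random $n\times Q$ matrix with orthonormal columns. Put $R=\sqrt Q$ and

$$\phi(x)=\max\{f(U^\top x),\ 4\|x\|-8R-1\}.$$

By Lemma 5.1, $\phi$ is convex and $4$-Lipschitz, and $x^*=-U\mathbf 1$ minimizes it. The second term is active only if $\|x\|\ge2R$. It is strictly larger than the first term if $\|x\|\ge5R$.

Let $\psi$ be the Moreau envelope of $\phi$ with parameter $\beta/8$. This gives (a). Moreover, $\nabla\psi(z)\in\partial\phi(z')$, where the proximal point $z'$ satisfies $\|z'-z\|\le\beta/2$.

*Subgradients of $\phi$.* We claim that

$$\max_t\langle u_t,x\rangle\ge-\theta,\quad v\in\partial\phi(x)\qquad\Longrightarrow\qquad\|v\|\ge c_1/\sqrt m. \tag{16}$$

We may assume that $\|v\|\le2/3$. Then $v=(1-\eta)Ug+4\eta x/\|x\|$ with $0\le\eta<1$ and $g\in\partial f(U^\top x)$, the last term being absent if $\eta=0$.

If $\eta>0$, then $\|x\|\ge2R$. Since $\langle Ug,x-x^*\rangle\ge0$, we get

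$$\langle v,x-x^*\rangle\ge4\eta(\|x\|-R)\ge\tfrac43\eta\,\|x-x^*\|.$$

In all cases, then, $4\eta\le3\|v\|$. This gives $\eta\le1/2$ and $\|g\|\le8\|v\|$. Proposition 5.3 now proves (16).

*Information.* Define $\phi_s$ and $\psi_s$ as above, with $f_s$ in place of $f$. They depend only on $u_1,\dots,u_s$. Call $x$ *$s$-blind* if either $\|x\|\ge6R$, or $|\langle u_t,x\rangle|\le\beta/2$ for all $t\ge s$.

If $x$ is $s$-blind, then $\phi=\phi_s$ on the ball of radius $\beta/2$ about $x$. In the first case both equal the radial term, and in the second case Lemma 5.2 applies. Both proximal points of $x$ lie in this ball. Hence $\psi$ and $\psi_s$ have the same value and gradient at $x$.

We may assume that the method makes exactly $k=\lfloor Q/2\rfloor$ queries. Run it with the $s$th query $x^s$ answered by $\psi_s$, and let $x^{k+1}$ be its output. Then $x^s$ is determined by the seed and $u_1,\dots,u_{s-1}$. Given these, each $u_t$ with $t\ge s$ is uniform on the unit sphere of a subspace of dimension at least $n-Q$. By Chebyshev's inequality,

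$$\Pr\{\|x^s\|<6R\ \text{ and }\ |\langle u_t,x^s\rangle|>\beta/2\}\le\frac{144Q}{\beta^2(n-Q)}\le\frac1{10Q^2}.$$

Thus, with probability at least $9/10$, the point $x^s$ is $s$-blind for every $s\le k+1$. On this event, induction on $s$ shows that the run coincides with the true run on $\psi$. In particular, $\hat x=x^{k+1}$.

*The output.* Assume this event, let $\|z-\hat x\|\le\theta R/4$, and let $z'$ be the proximal point of $z$. If $\|\hat x\|\ge6R$, then $\|z'\|\ge5R$, and so $\|\nabla\psi(z)\|=4$.

Otherwise, $|\langle u_t,\hat x\rangle|\le\beta/2$ for all $t>k$. There are at least $Q/2$ such indices, so one of them satisfies $|\langle u_t,z-\hat x\rangle|\le\theta/2$. For this index,

$$\langle u_t,z'\rangle\ge-\theta/2-\beta\ge-\theta .$$

Applying (16) at $z'$ proves (15). ∎

The following result, together with Theorem 4.2, establishes (2).

**Theorem 6.2.** *There are universal constants $c_0,c>0$ with the following property. Let $0<\rho\le c_0M$ and $0<\varepsilon\le\rho D$, and let $n$ exceed a suitable polynomial in $M/\rho$ and $\rho D/\varepsilon$. Consider any method that makes at most*

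$$c\,\frac{M^2}{\rho^2}\log^2\Big(2+\frac{\rho D}{\varepsilon}\Big)$$

*exact evaluations of a function and its gradient. Then there is a differentiable convex function on $\mathbb R^n$, with gradient bounded by $M/2$ and a minimizer of norm $D$, on which the method fails to output a $(\rho,\varepsilon)$-weak solution with probability at least $9/10$.*

*Proof.* Put $a=M/8$, $\rho'=4e^6\rho$ and

$$m=\Big\lfloor\Big(\frac{c_1a}{3\rho'}\Big)^2\Big\rfloor,\qquad K=1+\Big\lfloor\frac16\log\frac{\rho D}\varepsilon\Big\rfloor .$$

If $c_0$ is small enough, then $m\ge2$. If $c$ is small enough, the method makes at most $Q/2=mK^2/2$ evaluations. Consider the function

$$x\mapsto\frac{aD}{\sqrt Q}\,\psi\Big(\frac{\sqrt Q}{D}\,x\Big).$$

Its gradient $F$ is bounded by $M/2$ and has a zero of norm $D$. By (15), with probability at least $9/10$, we have $\|F(z)\|\ge3\rho'$ for every $z$ within distance $e^{-6K}D/4$ of the output. This distance is at least $\varepsilon/\rho'$.

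By Lemma 2.1(b), the output is then not a $(\rho',\varepsilon)$-weak solution, and hence not a $(\rho,\varepsilon)$-weak solution. Averaging over $U$ gives one fixed function for which the same probability bound holds. ∎

We next show that the noise term in Theorem 4.4 is optimal.

**Theorem 6.3.** *There are universal constants $C,c>0$ with the following property. Let $\sigma\ge C\rho$ and $LD\ge C\rho$, and let $n$ exceed a suitable polynomial in $LD/\rho$. Consider any method that makes at most*

$$c\,\frac{\sigma^2}{\rho^2}\log^2\frac{LD}\rho$$

*oracle calls. Then there are a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient $F$ and a minimizer of norm $D$, and an oracle satisfying (A.4), for which the output $\hat x$ satisfies*

$$\Pr\{\|F(\hat x)\|\ge4\rho\}\ge4/5 .$$

*Proof.* Put

$$m=1,\qquad a=\frac{4\rho}{c_1},\qquad K=\Big\lfloor\frac1{11}\log\frac{LD}{8a}\Big\rfloor,\qquad q=\frac{16a^2}{\sigma^2}.$$

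If $C$ is large enough, then $K\ge2$, $q\le1$, and $K$ is at least a constant multiple of $\log(LD/\rho)$. Let $F(x)=a\nabla\psi(Kx/D)$. This map is bounded by $4a$, and its Lipschitz constant is at most

$$8aK^5e^{6K}/D\le8ae^{11K}/D\le L .$$

Independently at each call, let the oracle return $F(x)/q$ with probability $q$, and $0$ otherwise. It is unbiased, and its variance is at most $16a^2/q=\sigma^2$.

For small $c$, the method makes at most $K^2/(20q)$ calls. By Markov's inequality, more than $K^2/2$ of them are answered by $F(x)/q$ with probability at most $1/10$. A method with an exact oracle can simulate this run by tossing the coins itself, giving up if it would need more than $K^2/2$ evaluations. Proposition 6.1 applies to that simulation. Hence $\|F(\hat x)\|\ge ac_1=4\rho$ with probability at least $4/5$. Finally, fix $U$ by averaging. ∎

The other terms in Theorem 4.4 are the known noiseless complexities. See [23] for the lower bound of order $LD/\rho$ for deterministic methods, and [10] for the lower bound of order $\sqrt{LD/\rho}$ in the convex case.

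We end with the consequence for the stationarity notion studied in [15]. A point $x$ is *$(\delta,\rho)$-Goldstein stationary* for a convex function if some convex combination of subgradients, taken at points within distance $\delta$ of $x$, has norm at most $\rho$.

**Corollary 6.4.** *Consider convex $(M/2)$-Lipschitz functions with a minimizer within a known distance $D$ of $x_0$. Let $\rho\le\min\{c_0,1/2\}M$ and $\delta\le(\rho/M)^2D$. The dimension-free complexity of finding a $(\delta,\rho)$-Goldstein stationary point is*

$$\Theta\big((M/\rho)^2\log^2(D/\delta)\big),$$

*both for deterministic methods and for randomized methods that succeed with probability at least $1/2$.*

*Proof.* The upper bound is Proposition 3.3 with $J=\lceil\log_2(D/\delta)\rceil$ and $\alpha_j=1/J$.

For the lower bound, let $v\in T(z)$ with $\|z-x\|\le\delta$. For every $x'$ and $v'\in T(x')$,

$$\langle v-v',x-x'\rangle\ge\langle v-v',x-z\rangle\ge-M\delta .$$

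Since $T^{M\delta}(x)$ is convex, a $(\delta,\rho)$-Goldstein stationary point is a $(\rho,M\delta)$-weak solution. Apply Theorem 6.2, and note that $\rho D/(M\delta)\ge\sqrt{D/\delta}$. ∎

## 7. Concluding remarks

The original test in [18] uses a single tolerance, $\rho=\varepsilon$. For that test, if $\varepsilon\le c_0M$ and $d_0\ge1$, the dimension-free complexity (2) reads $\Theta\big((M/\varepsilon)^2\log^2(2+d_0)\big)$. Thus a poor initial point costs only a squared logarithm for maps with bounded range, and in the worst case this cost cannot be avoided.

The factor $\nu^{-2}$ in Theorem 4.5 cannot be removed. Take the map $F$ in the proof of Theorem 6.3 with $K=\lceil1/\nu\rceil+1$. Its range has diameter at most $8a$, and its Lipschitz constant is at most $8ae^{11K}/D$. It is therefore $\nu$-Hölder with $HD^\nu=8ae^{11K\nu}=\mathcal O(\rho)$. Yet, by Proposition 6.1, a $\rho$-strong solution requires more than $K^2/2$ exact evaluations in the worst case. We have not proved that the exponent $2/(1+\nu)$ in that theorem is optimal.

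Our lower bounds need high dimension. It would be interesting to determine how the complexity of (1) depends on $n$ in smaller dimensions, where cutting plane methods compete with the MP method. Theorems 4.4 and 4.5 also use a bound on $d_0$, whereas Theorem 4.2 does not.
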